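\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{setspace,amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\pr{\textup{pr}}
\def\sumn{\sum_{i=1}^n}

\begin{document}
\onehalfspacing
\title{\bf\Large A short derivation of the efficient influence function for sensitivity analysis in observational studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unmeasured confounding can be quantified by ratios of observed and counterfactual outcome means. Lu and Ding derived the efficient influence function for the average causal effect when these ratios are specified, and then showed by a separate calculation that the resulting estimator is doubly robust. We obtain both results from one conditional expectation. The idea is to evaluate the estimating function at the outcome regression of one distribution and the propensity score of another. It is then unbiased under both distributions, which gives an exact formula for the difference quotient of the parameter. The proof factorizes no likelihood, differentiates no nuisance function, and bounds no second-order remainder. It does not require bounded outcomes or a propensity score bounded away from zero and one.
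\end{abstract}

\section{Introduction}\label{sec::intro}

An observational study can rarely rule out hidden common causes of the treatment and the outcome. Sensitivity analysis therefore estimates the causal effect under several assumed amounts of confounding. Building on \citet{robins1999}, \citet{lu2023} measured confounding by ratios of conditional means of the potential outcomes. Their main result, Theorem 3 of that paper, gives the efficient influence function for the average causal effect. It determines their efficiency bound and their doubly robust estimator.

There are several established ways to prove such a result. \citet{lu2023} followed \citet{hahn1998}: they split the score into three components, apply the product rule, insert formulas for the derivatives of the propensity score and the outcome regression, and recombine the terms. A shorter way is to verify a von Mises expansion and show that its remainder has derivative zero \citep[Section 3.2]{kennedy2022}. For parameters of the present type, the remainder is a product of the changes in two nuisance functions \citep{robins2008,rotnitzky2021}, so one controls both along the submodel. Calculating as if the data were discrete quickly produces a candidate, which must still be verified \citep[Section 3.4]{kennedy2022}.

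The link between robustness and influence functions is also known. Doubly robust estimating functions are orthogonal to nuisance scores \citep{robins2001,ying2024}. \citet[Theorem 1]{chen2026} deduced pathwise differentiability from Neyman orthogonality, under conditions that include differentiability of the target and the nuisance functions along a dense class of submodels. The argument closest to ours is the proof of Proposition 1 in \citet{rotnitzky2021}. For a parameter already assumed to be regular, it applies double robustness along three coordinate paths and adds the three partial derivatives.

We instead apply double robustness once at each end of a chord. This gives the increment of the parameter exactly, and the derivative follows from the continuity of the propensity score alone. The influence function is due to \citet{lu2023}, and the product form of the bias is standard. Our contribution is this short passage from the bias formula to the influence function, which we have not seen elsewhere.

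\subsection{A running example}\label{subsec::example}

Let $Z$ indicate smoking and $Y$ be the homocysteine level, as in the application of \citet{lu2023}, and ignore covariates for now. Let $e_P$ be the proportion of smokers in population $P$, and $\mu_P$ their mean outcome. Given a second population $Q$, the variable $Z(Y-\mu_P)/e_Q$ has mean $0$ under $P$ and mean $\mu_Q-\mu_P$ under $Q$. Hence
$$
\mu_Q-\mu_P=\int \frac{Z(Y-\mu_P)}{e_Q}\,\textup{d}(Q-P).
$$
As $Q$ approaches $P$, the integrand tends to $Z(Y-\mu_P)/e_P$, the influence function for $\mu_P$. Section~\ref{sec::main} shows that the same reasoning works with covariates and unmeasured confounding.

\subsection{Organization of the paper}

Section~\ref{sec::review} recalls the model and the definition of efficiency. Section~\ref{sec::main} states the main results. Section~\ref{sec::extensions} treats general submodels and the effect on the treated units, and Section~\ref{sec::discussion} explains where the saving comes from. The proofs are in the supplementary material. Sections~\ref{subsec::proof-lemma} and~\ref{subsec::proof-eif} contain the whole proof of the main theorem.

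\section{Review of the sensitivity analysis model and efficient influence functions}\label{sec::review}

We observe independent copies of $V=(X,Z,Y)$, where $X$ is a vector of covariates, $Z$ is a binary treatment, and $Y=ZY(1)+(1-Z)Y(0)$ for real-valued potential outcomes $Y(1)$ and $Y(0)$. The target is $\tau=E\{Y(1)-Y(0)\}$. Write $P$ for the distribution of $V$, $e(X)=\pr(Z=1\mid X)$, and $\mu_z(X)=E(Y\mid Z=z,X)$.

\begin{assumption}[sensitivity model]\label{assume::model}
The potential outcomes are integrable, $0<e(X)<1$, and
$$
E\{Y(1)\mid Z=0,X\}=\mu_1(X)/\varepsilon_1(X),\qquad
E\{Y(0)\mid Z=1,X\}=\mu_0(X)\varepsilon_0(X)
$$
for known real-valued functions $\varepsilon_1(X)\neq0$ and $\varepsilon_0(X)$.
\end{assumption}

Assumption~\ref{assume::model} is Definition 1 of \citet{lu2023}, solved for the counterfactual means, together with their overlap condition. Averaging over $Z$ gives $E\{Y(z)\mid X\}=w_z(X)\mu_z(X)$, where
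$$
w_1(X)=e(X)+\{1-e(X)\}/\varepsilon_1(X),\qquad w_0(X)=e(X)\varepsilon_0(X)+1-e(X).
$$
Thus $E\{Y(z)\}$ equals the functional $\psi_z(P)=E\{w_z(X)\mu_z(X)\}$ of the observed data distribution.

The model for $V$ is nonparametric. Indeed, take any distribution with overlap under which $Y$ and both $w_z(X)\mu_z(X)$ are integrable. It satisfies Assumption~\ref{assume::model} with $Y(1)=ZY+(1-Z)\mu_1(X)/\varepsilon_1(X)$ and $Y(0)=(1-Z)Y+Z\mu_0(X)\varepsilon_0(X)$.

We use the usual definition of efficiency \citep[Section 25.3]{vaart1998}.

\begin{definition}[efficient influence function]\label{def::eif}
Consider a collection of submodels $\{P_t\}$ with $P_0=P$. A function $\phi(V)$ with mean zero and finite variance is the efficient influence function for $\psi$ if
\begin{equation}\label{eq::pathwise}
\lim_{t\to0}\frac{\psi(P_t)-\psi(P)}{t}=E\{\phi(V)s(V)\}
\end{equation}
for each submodel, where $s$ is its score, and $\phi$ lies in the closed linear span of the scores.
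\end{definition}

For a nonparametric model, the standard submodels are
\begin{equation}\label{eq::tilt}
\textup{d}P_t=\{1+ts(V)\}\,\textup{d}P,\qquad E(s)=0,\quad |s|\le1,\quad |t|<1,
\end{equation}
with score $s$. By truncating and recentering, every function with mean zero and finite variance lies in the closed linear span of these scores. So the span is as large as possible, the last requirement of Definition~\ref{def::eif} is automatic, and \eqref{eq::pathwise} along \eqref{eq::tilt} determines $\phi$ uniquely. Section~\ref{subsec::general} verifies \eqref{eq::pathwise} for general submodels as well.

\section{Efficiency from double robustness}\label{sec::main}

\subsection{A common parametrization of the two treatment arms}

Fix $z\in\{0,1\}$. Let $A=1(Z=z)$, and let $c=1/\varepsilon_1$ if $z=1$ and $c=\varepsilon_0$ if $z=0$. We suppress the index $z$ and the argument $X$, and write
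$$
\pi=\pr(A=1\mid X),\qquad o=(1-\pi)/\pi,\qquad \mu=E(Y\mid A=1,X),\qquad w=\pi+(1-\pi)c .
$$
A subscript $Q$ indicates the same quantity under a distribution $Q$, and a subscript $t$ abbreviates $P_t$. In particular, $\psi(Q)=E_Q(w_Q\mu_Q)$. For real-valued functions $r$ and $m$ of $X$, define
\begin{equation}\label{eq::H}
H(r,m)=AY+c\{(1-A)m+Ar(Y-m)\}.
\end{equation}
Here $m$ is a working outcome regression and $r$ is a working value of the odds $o$. Because $1+co=w/\pi$ and $1-A-Ao=-(A-\pi)/\pi$, we have
\begin{equation}\label{eq::Htrue}
H(o,\mu)=w\frac{AY}{\pi}-\frac{(A-\pi)c\mu}{\pi}.
\end{equation}

\begin{lemma}[product bias]\label{lemma::bias}
Let $Q$ be a distribution with overlap under which $Y$ and $H(r,m)$ are integrable. Then
$$
E_Q\{H(r,m)\mid X\}=w_Q\mu_Q+c\,\pi_Q(r-o_Q)(\mu_Q-m).
$$
Consequently, if $r=o_Q$ or $m=\mu_Q$, then $\psi(Q)$ exists and equals $E_Q\{H(r,m)\}$.
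\end{lemma}

Lemma~\ref{lemma::bias} is an instance of the mixed bias property of \citet{rotnitzky2021}, whose Example 7 also uses the odds as a nuisance function. The choices $(r,m)=(0,\mu)$ and $(r,m)=(o,0)$ give the outcome regression and weighting formulas of \citet{lu2023}.

\subsection{Efficient influence functions and estimation}

Now take the odds from $Q$ and the regression from $P$. The function $H(o_Q,\mu)$ has the correct odds under $Q$ and the correct regression under $P$. If it is integrable under both, Lemma~\ref{lemma::bias} gives
\begin{equation}\label{eq::chord}
\psi(Q)-\psi(P)=\int H(o_Q,\mu)\,\textup{d}(Q-P).
\end{equation}
With $z=1$, $c=1$ and no covariates, this is the identity in Section~\ref{subsec::example}. Letting $Q$ approach $P$ in \eqref{eq::chord} yields Theorem 3 of \citet{lu2023}.

\begin{theorem}[efficient influence functions]\label{thm::eif}
Let Assumption~\ref{assume::model} hold, and suppose that
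\begin{eqnarray*}
\phi_1&=&w_1(X)\frac{ZY}{e(X)}-\frac{\{Z-e(X)\}\mu_1(X)}{e(X)\varepsilon_1(X)}-E\{Y(1)\},\\
\phi_0&=&w_0(X)\frac{(1-Z)Y}{1-e(X)}-\frac{\{e(X)-Z\}\mu_0(X)\varepsilon_0(X)}{1-e(X)}-E\{Y(0)\}
\end{eqnarray*}
have finite second moments. Then $\phi_1$, $\phi_0$ and $\phi_1-\phi_0$ are the efficient influence functions for $E\{Y(1)\}$, $E\{Y(0)\}$ and $\tau$, respectively.
\end{theorem}

The moment condition is implicit in the original statement, since an influence function has finite variance by definition. The sensitivity parameters may depend on $X$, be unbounded, and take either sign.

The same lemma gives Theorem 4 of \citet{lu2023}. Let $\hat o$ and $\hat\mu$ be the fitted odds and regression, and let $H_i(r,m)$ be \eqref{eq::H} evaluated at unit $i$. By the algebra in \eqref{eq::Htrue}, their estimator $\hat\tau^{\textup{dr}}$ is the difference between the values of $n^{-1}\sumn H_i(\hat o,\hat\mu)$ for $z=1$ and $z=0$. As in their proof, we suppose that the fitted functions can be replaced by fixed limits $o^*$ and $\mu^*$. Precisely, $H(o^*,\mu^*)$ is integrable and
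\begin{equation}\label{eq::limits}
n^{-1}\sumn\{H_i(\hat o,\hat\mu)-H_i(o^*,\mu^*)\}\to0\quad\text{in probability}.
\end{equation}
Section~\ref{subsec::limits} gives sufficient conditions for \eqref{eq::limits}.

\begin{theorem}[double robustness]\label{thm::dr}
Let Assumption~\ref{assume::model} hold, and let the fitted functions have limits in the above sense. If, in each arm, $o^*=o$ or $\mu^*=\mu$, then $\hat\tau^{\textup{dr}}\to\tau$ in probability.
\end{theorem}

\section{Extensions}\label{sec::extensions}

\subsection{Extension to general submodels}\label{subsec::general}

Identity \eqref{eq::chord} does not depend on the form of the submodel. Suppose that the distributions $P_t$ belong to the model, have densities $p_t$ with respect to a measure $\nu$, and are differentiable in quadratic mean at $p_0=p$ with score $s$:
\begin{equation}\label{eq::dqm}
(\sqrt{p_t}-\sqrt p)/t\to s\sqrt p/2\quad\text{in }L_2(\nu).
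\end{equation}
The score may be unbounded, and the support may change with $t$. Fix versions of $\mu$ and $o_t\ge0$ that are finite everywhere.

\begin{proposition}\label{prop::general}
Under the conditions of Theorem~\ref{thm::eif}, equation \eqref{eq::pathwise} holds for $(\psi_z,\phi_z)$ along every submodel that satisfies \eqref{eq::dqm} and
\begin{equation}\label{eq::moment}
\limsup_{t\to0}\int H(o_t,\mu)^2\,\textup{d}(P_t+P)<\infty .
\end{equation}
\end{proposition}

Condition \eqref{eq::moment} holds, for example, if $c$ and $\mu$ are bounded and $o_t$ and $E_t(Y^2)$ are bounded uniformly in $t$. Section~\ref{subsec::counterexample} shows that the conclusion is false under \eqref{eq::dqm} alone, so any proof must restrict the submodels in some way. In \citet{lu2023}, the restriction is implicit in the differentiation under the integral sign.

\subsection{Extension to the average causal effect on the treated units}

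The counterfactual mean $\mu_{\textsc{t}0}=E\{Y(0)\mid Z=1\}$ equals $[\psi_0(P)-E\{(1-Z)Y\}]/E(Z)$. Along \eqref{eq::tilt}, the mean of a fixed integrable function $f$ has derivative $E(fs)$. If also $E(Y^2)<\infty$, then Theorem~\ref{thm::eif} and the quotient rule show that $\mu_{\textsc{t}0}$ has efficient influence function
$$
\{H(o,\mu)-(1-Z)Y-Z\mu_{\textsc{t}0}\}/E(Z),
$$
with $H(o,\mu)$ taken in arm $z=0$. This recovers Theorem S2 of \citet{lu2023}.

\section{Discussion}\label{sec::discussion}

The von Mises argument applies Lemma~\ref{lemma::bias} with both nuisance functions taken from the same distribution. That leaves the remainder $E_t\{c\pi_t(o_t-o)(\mu_t-\mu)\}$, which must be shown to be of smaller order than $t$. Taking the two functions from different distributions absorbs this remainder into the integrand of \eqref{eq::chord}. We then need no rate for $o_t-o$, and we never examine $\mu_t-\mu$. The shortcut uses exact double robustness, and does not apply as it stands to estimating functions that are only Neyman orthogonal.

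\newpage
\begin{center}
\LARGE\bf Supplementary Material
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Section~\ref{sec::additional} comments on two regularity conditions, neither of which enters Theorem~\ref{thm::eif}. Section~\ref{sec::proofs} proves the results stated in the main text.

\section{Additional results}\label{sec::additional}

\subsection{Sufficient conditions for replacing the fitted functions by their limits}\label{subsec::limits}

Suppose that $o^*$ and $Ac(Y-\mu^*)$ have finite second moments, and that the sample means of $(\hat o-o^*)^2$ and $c^2(\hat\mu-\mu^*)^2$ tend to zero in probability. Then \eqref{eq::limits} follows from the Cauchy--Schwarz inequality and
$$
H(\hat o,\hat\mu)-H(o^*,\mu^*)=c(\hat\mu-\mu^*)(1-A-A\hat o)+(\hat o-o^*)Ac(Y-\mu^*).
$$

\subsection{The need for a condition on general submodels}\label{subsec::counterexample}

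Take $c=1$ and no covariates, so that $\psi(Q)=E_Q(Y\mid A=1)$. Let $P_t=(1-|t|^3)P+|t|^3R_t$, where $A=1$ and $Y\sim\mathcal N(t^{-2},1)$ under $R_t$. Since $\int(\sqrt{p_t}-\sqrt p)^2\,\textup{d}\nu\le\int|p_t-p|\,\textup{d}\nu\le2|t|^3$, condition \eqref{eq::dqm} holds with $s=0$. However, $\psi(P_t)-\psi(P)=|t|/\pi+O(|t|^3)$, which is not differentiable at zero.

\section{Proofs}\label{sec::proofs}

\subsection{Proof of Lemma~\ref{lemma::bias}}\label{subsec::proof-lemma}

Condition on $X$ in \eqref{eq::H}, using $E_Q(A\mid X)=\pi_Q$ and $E_Q(AY\mid X)=\pi_Q\mu_Q$:
\begin{eqnarray*}
E_Q\{H(r,m)\mid X\}&=&\pi_Q\mu_Q+c\{(1-\pi_Q)m+\pi_Qr(\mu_Q-m)\}\\
&=&w_Q\mu_Q+c\,\pi_Q(r-o_Q)(\mu_Q-m).
\end{eqnarray*}
The first equality holds on each set $\{|c|+|r|+|m|\le k\}$, hence almost surely. The second uses $1-\pi_Q=\pi_Qo_Q$. If $r=o_Q$ or $m=\mu_Q$, the last term vanishes, so $w_Q\mu_Q$ is integrable with mean $E_Q\{H(r,m)\}$. \qed

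\subsection{Proof of Theorem~\ref{thm::eif}}\label{subsec::proof-eif}

Fix $z$. By \eqref{eq::Htrue}, $\phi_z=H(o,\mu)-\psi(P)$, which has mean zero by Lemma~\ref{lemma::bias}. It remains to check \eqref{eq::pathwise}.

Take $P_t$ as in \eqref{eq::tilt}. Its density relative to $P$ lies between $1-|t|$ and $1+|t|$, so it preserves overlap and integrability. By Bayes' rule,
$$
\frac{o_t}{o}=\frac{1+tE(s\mid A=0,X)}{1+tE(s\mid A=1,X)},
$$
which is bounded for each $t$ and tends to $1$ uniformly. Moreover,
$$
H(o_t,\mu)-H(o,\mu)=(o_t/o-1)\{H(o,\mu)-AY-(1-A)c\mu\},
$$
and the expression in braces is integrable because $(1-A)c\mu=(1-A)E\{Y(z)\mid A,X\}$. Thus $H(o_t,\mu)$ is integrable and tends to $H(o,\mu)$ in $L_1(P)$.

Lemma~\ref{lemma::bias} gives $\psi(P_t)=E_t\{H(o_t,\mu)\}$ and $\psi(P)=E\{H(o_t,\mu)\}$. In particular, $\psi(P_t)$ exists in both arms, so $P_t$ belongs to the model. Subtracting,
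$$
\frac{\psi(P_t)-\psi(P)}{t}=E\{H(o_t,\mu)s\}\ \to\ E\{H(o,\mu)s\}=E(\phi_zs).
$$
The result for $\tau$ follows by taking the difference between the two arms. \qed

\subsection{Proof of Theorem~\ref{thm::dr}}

In each arm, \eqref{eq::limits} and the law of large numbers show that $n^{-1}\sumn H_i(\hat o,\hat\mu)$ converges in probability to $E\{H(o^*,\mu^*)\}$. By Lemma~\ref{lemma::bias}, this limit is $E\{Y(z)\}$. \qed

\subsection{Proof of Proposition~\ref{prop::general}}

We first check the continuity of the odds. Let $g$ be the sign of $\pi-\pi_t$. Since $g(A-\pi_t)$ is bounded by one in absolute value and has mean zero under $P_t$,
$$
E|\pi-\pi_t|=\int g(A-\pi_t)(p-p_t)\,\textup{d}\nu\le\int|p-p_t|\,\textup{d}\nu\to0,
$$
where the limit follows from \eqref{eq::dqm}. Hence $o_t\to o$ in $P$-probability. The same limit shows that $p_t/p\to1$ in $P$-probability.

By \eqref{eq::moment}, $f_t=H(o_t,\mu)(\sqrt{p_t}+\sqrt p)$ is bounded in $L_2(\nu)$ for small $t$. Therefore $K_t=f_t/(2\sqrt p)$, defined on $\{p>0\}$, is bounded in $L_2(P)$, and it tends to $H(o,\mu)$ in $P$-probability. By \eqref{eq::chord}, \eqref{eq::dqm} and the Cauchy--Schwarz inequality,
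$$
\frac{\psi(P_t)-\psi(P)}{t}-E(K_ts)
=\int f_t\left(\frac{\sqrt{p_t}-\sqrt p}{t}-\frac{s\sqrt p}{2}\right)\textup{d}\nu\to0 .
$$
Finally, the variables $K_ts$ are uniformly integrable, because $E(|K_ts|1_B)\le\{E(K_t^2)E(s^21_B)\}^{1/2}$ for every event $B$. So $E(K_ts)\to E\{H(o,\mu)s\}=E(\phi_zs)$, where the last equality holds because a score has mean zero. \qed

\end{document}
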